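\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reuse}{\textsc{Reuse}}

\title{Stagewise Data Reuse Attains the Minimax Testing Error\\ of Smooth Losses with a Convex Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the losses are $L$-smooth and their expectation is convex, accelerated SGD learns from $n$ examples with excess testing error $O(LR^2/n^2+\sigma R/\sqrt n)$. Here $\sigma^2$ bounds the gradient variance and $R$ bounds the norm of a solution. This method looks at one gradient of each example. {\it How much better can a learner do if it may inspect and reuse its examples freely?} We answer this question up to absolute constants, for all parameter values. If the Hessian of each loss is within $\delta\le 2L$ of the Hessian of the risk, then the dimension-free minimax excess testing error is of order
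\[
\min\Big\{LR^2,\frac{\sigma R}{\sqrt n}\Big\}+\frac{\delta R^2}{n^2\log^2\big(2+\delta R/(\sigma n^{3/2})\big)}.
\]
Thus accelerated SGD is not optimal for smooth losses, and each example is worth a logarithmic number of accelerated steps. The rate is attained by a stagewise regularized method that takes many proximal steps on a single example. The lower bound holds for every learner, whatever its running time. We also give bounds for convex risks that satisfy the Polyak-\L ojasiewicz (PL) condition.
\end{abstract}

\section{Introduction}
We study the problem of minimizing a risk
\begin{align}\label{eqn:risk}
\min_{w\in\R^d}F(w):=\E_{z\sim\mathbb P}[f(w,z)]
\end{align}
from $n$ independent examples. Each loss $f(\cdot,z)$ is smooth and the risk $F$ is convex, but the individual losses may be non-convex. Such losses arise, for instance, when a convex loss is corrected for label noise~\citep{natarajan}. The finite-sum version has been studied extensively~\citep{shalev,allenzhu}.

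The benchmark for (\ref{eqn:risk}) is accelerated SGD~\citep{lan}, with excess risk $O(LR^2/n^2+\sigma R/\sqrt n)$. The two terms have different standing. The second is the cost of estimating a mean, and it binds every learner. The first is justified by counting gradient queries~\citep{nemirovski}. That argument does not apply to a learner that holds its examples and can query them as often as it likes.

The difference can be large. \citet{foster} showed that for convex losses, the number of examples needed to make $\nabla F$ small depends only polylogarithmically on $L$. They asked whether convexity of the losses can be removed. For smooth non-convex losses, the published bounds leave the whole range between $\sigma R/\sqrt n$ and the rate of accelerated methods open.

\subsection{Our Contributions}
We determine the minimax rate, and it lies at neither end of this range. Let $\delta$ be the smoothness constant of $f(\cdot,z)-F$. One may always take $\delta=2L$. Theorem~\ref{thm:main} shows that the minimax excess testing error is
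\begin{align}\label{eqn:rate}
\mathcal E_n=\Theta\left(\min\Big\{LR^2,\frac{\sigma R}{\sqrt n}\Big\}+\frac{\delta R^2}{n^2\log^2(2+X)}\right),\qquad X=\frac{\delta R}{\sigma n^{3/2}}.
\end{align}

The upper bound is attained by a stagewise algorithm that we call {\bf \reuse}. Each stage takes about $2N$ accelerated proximal steps on one example, and then one gradient step on a fresh example. Reuse may amplify the noise exponentially in $N$. However, the fresh example ensures that the amplified noise costs no more than a variance would. The best choice is $N=\Theta(\log(2+X))$.

The lower bound is the main technical contribution. It shows that no processing of the data avoids this exponential amplification. The difficulty is to hide the solution from a learner that sees whole functions, while keeping every loss uniformly smooth and the risk exactly convex.

For convex risks that satisfy the PL condition with constant $\mu$, we reduce the error from $\epsilon_0$ to $\epsilon$ with $O\big(\sigma^2/(\mu\epsilon)+\sqrt{\delta/\mu}\,\log\log(\epsilon_0/\epsilon)+\log(\epsilon_0/\epsilon)\big)$ examples, for $\epsilon\le\epsilon_0/4$. Restarted accelerated SGD uses $O\big(\sigma^2/(\mu\epsilon)+\sqrt{L/\mu}\,\log(\epsilon_0/\epsilon)\big)$~\citep{ghadimi}. In this case our lower bound matches only in part of the parameter range.

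\subsection{Other related works}
The parameter $\delta$ is standard in distributed optimization~\citep{arjevanishamir,kovalev,khaled}. The lower bounds there count communication rounds, and those of \citet{woodworth} count gradient or proximal queries. Neither kind restricts a learner that knows its sample functions. \citet{jiang} obtain an information-theoretic threshold on the sample size that is caused by multiplicative noise. Our variance is bounded everywhere and may be arbitrarily small.

The outer loop of {\reuse} is a stochastic form of the method of \citet{monteiro}, which \citet{kovalev} use in a similar way to replace $L$ by $\delta$. Proximal steps on fresh data are studied by \citet{wang}. What we add is the repeated use of one example, which gives the logarithmic factor in (\ref{eqn:rate}). Under the PL condition we use the usual induction that halves the error in each round~\citep{hazan,yuan}.

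The lower bound uses several known ideas: chain functions~\citep{nemirovski,carmon}, links that a random example fails to reveal~\citep{arjevani}, the secret sharing scheme of \citet{ito}, and the fact that a noise operator produces functions of small total influence~\citep{odonnell}. Using encryption to prove limits on data reuse goes back to \citet{hardt}.

\section{Preliminaries and Notations}
A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. We call $F(w)$ the testing error of $w$ and write $F^*=\min F$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{ass}\label{ass:1} For positive $L,\sigma,R$ and $0<\delta\le 2L$:
\begin{itemize}
\item[(i)] $f(\cdot,z)$ is $L$-smooth on $\R^d$ for every $z\in\Z$;
\item[(ii)] $f(\cdot,z)-F$ is $\delta$-smooth for every $z\in\Z$;
\item[(iii)] $\E\|\nabla f(w,z)-\nabla F(w)\|^2\le\sigma^2$ for every $w\in\R^d$;
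\item[(iv)] $F$ is convex and has a minimizer $w^*$;
\item[(v)] $\|w^*\|\le R$.
\end{itemize}
\end{ass}

A learner knows $d,\Z,f$ and the parameters. It is any randomized map from $n$ independent examples to a point $\widehat w\in\R^d$. We define
\[
\mathcal E_n=\sup_{d,\Z,f}\ \inf_{\text{learner}}\ \sup_{\mathbb P}\ \E[F(\widehat w)-F^*],
\]
where $\mathbb P$ ranges over the distributions for which Assumption~\ref{ass:1} holds.

\begin{remark}
Condition (ii) with $\delta=2L$ follows from (i), so this case covers all smooth losses with a convex risk and bounded variance. The rate $\mathcal E_n$ is dimension-free. Our hard instances have a finite but very large dimension.
\end{remark}

We need two known tools. The first combines two published methods, as suggested by \citet{nesterov}.

\begin{lemma}\label{lem:ogm}
For each $N\ge1$ there are $\beta_i,\gamma_i\in[0,1]$, $0\le i<2N$, with the following property. If $\psi$ is convex and $H$-smooth with a minimizer $p^*$, and
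\[
p_0=u_0,\qquad p_{i+1}=u_i-\nabla\psi(u_i)/H,\qquad u_{i+1}=p_{i+1}+\beta_i(p_{i+1}-p_i)+\gamma_i(p_{i+1}-u_i),
\]
then $\|\nabla\psi(u_{2N})\|\le 3H\|u_0-p^*\|/N^2$.
\end{lemma}

The first $N$ steps are Nesterov's method with the last extrapolation omitted, so that $u_N=p_N$. They give $\psi(u_N)-\psi(p^*)\le 2H\|u_0-p^*\|^2/(N+1)^2$~\citep{beck}. The last $N$ steps are OGM-G, which gives $\|\nabla\psi(u_{2N})\|^2\le4H(\psi(u_N)-\psi(p^*))/(N+1)^2$~\citep{kim}.

The second tool is a form of the insertion lemma of \citet{ilmanen}. Appendix~A recalls its proof by convex envelopes~\citep{azagra}.

\begin{lemma}\label{lem:insert}
Let $\{\underline\psi_i\}$ and $\{\overline\psi_i\}$ be finite nonempty families of $H$-smooth functions on $\R^d$ with $\max_i\underline\psi_i\le\min_i\overline\psi_i$. Then some $H$-smooth function lies between $\max_i\underline\psi_i$ and $\min_i\overline\psi_i$.
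\end{lemma}

\section{Review: The Classical Bounds}\label{sec:review}
Accelerated SGD shows that $\mathcal E_n=O(LR^2/n^2+\sigma R/\sqrt n)$~\citep{lan}. The classical lower bound for unrestricted learners is the two-point bound, which we record in the form needed later.

\begin{lemma}\label{lem:gauss}
Let $0<\mu\le L$ and $\mu R\sqrt n\le\sigma$. For every learner there is a one-dimensional problem satisfying Assumption~\ref{ass:1}, with $F$ $\mu$-strongly convex and $F(0)-F^*=\mu R^2/2$, on which $\E[F(\widehat w)-F^*]\ge\mu R^2/14$.
\end{lemma}
\begin{proof}
Take $f(w,z)=\frac\mu2(w-z)^2$ and $z\sim\mathcal N(\pm R,\sigma^2/\mu^2)$ with a uniformly random sign. The gradient variance is $\sigma^2$, and $f(\cdot,z)-F$ is affine. The optimal test for the sign errs with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Whenever the sign of $\widehat w$ errs, the excess risk is at least $\mu R^2/2$.
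\end{proof}

\section{{\reuse} for a Convex Risk}\label{sec:upper}
The method is given in Algorithm~\ref{alg:reuse}. Stage $k$ approximately minimizes the regularized risk $F+\frac\lambda2\|\cdot-y_k\|^2$ using a single example. Since $\lambda$ may be much smaller than $\delta$, the regularized loss of this example may be non-convex, and we do not minimize it. We only take a limited number of proximal steps on it. By (ii) and (iv), each such step is a $\delta$-strongly convex problem.

\begin{algorithm}[t]
\caption{\reuse$(w_0,\lambda,N,K)$}\label{alg:reuse}
\begin{algorithmic}[1]
\STATE $v_0=w_0$
\FOR{$k=1,\ldots,K$}
\STATE Draw two fresh examples $z_k,z_k'$
\STATE $y_k=\frac{k-1}{k+1}w_{k-1}+\frac2{k+1}v_{k-1}$
\STATE $w_k=\textsc{Stage}(y_k,z_k,\lambda,N)$
\STATE $v_k=v_{k-1}-\eta_k\nabla f(w_k,z'_k)$, where $\eta_k=k/(2\lambda)$
\ENDFOR
\STATE \textbf{Return} $w_K$
\end{algorithmic}
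\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Stage}$(y,z,\lambda,N)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Let $\J_z(u)=\arg\min_w\ f(w,z)+\frac\lambda2\|w-y\|^2+\delta\|w-u\|^2$ and $p_0=u_0=y$
\FOR{$i=0,\ldots,2N-1$}
\STATE $p_{i+1}=\J_z(u_i)$
\STATE $u_{i+1}=p_{i+1}+\beta_i(p_{i+1}-p_i)+\gamma_i(p_{i+1}-u_i)$, with $\beta_i,\gamma_i$ from Lemma~\ref{lem:ogm}
\ENDFOR
\STATE \textbf{Return} $\J_z(u_{2N})$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of One Stage}
We compare a stage with the same stage run on $F$. The latter does not depend on $z$, so the variance bound applies along it. This gives the following lemma, proved in Appendix~B.

\begin{lemma}\label{lem:stage}
Suppose Assumption~\ref{ass:1}(i)--(iv) holds and $\lambda\ge18\delta/N^2$. Let $\bar\sigma=6\cdot64^N\sigma$. For every fixed $y$, the output $w$ of Algorithm~\ref{alg:stage} satisfies
\[
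\|\nabla F(w)+\lambda(w-y)\|\le\frac\lambda2\|w-y\|+e
\]
for a random variable $e\ge0$ with $\E[e^2]\le\bar\sigma^2$.
\end{lemma}

\subsection{Convergence of Testing Error}

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{ass:1}(i)--(iv) holds. Let $w_0$ be independent of the examples, with $\E[\mathrm{dist}^2(w_0,\arg\min F)]\le R^2$. With $\lambda=18\delta/N^2+\bar\sigma K^{3/2}/R$, {\reuse} uses $2K$ examples and
\[
\E[F(w_K)-F^*]\le\frac{36\,\delta R^2}{N^2K^2}+\frac{21\cdot64^N\sigma R}{\sqrt K}.
\]
\end{thm}

\begin{remark}
The error in Lemma~\ref{lem:stage} need not have mean zero, because $w$ depends on $z$. Its contribution nevertheless decays like $1/\sqrt K$.
\end{remark}

\begin{proof}
Let $w^*$ be the minimizer nearest to $w_0$. Put $g_k=\nabla F(w_k)$ and $\Lambda_k=\sum_{i\le k}\eta_i=k(k+1)/(4\lambda)$. Then $\eta_k^2\le\Lambda_k/\lambda$ and $\Lambda_ky_k=\Lambda_{k-1}w_{k-1}+\eta_kv_{k-1}$.

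By Lemma~\ref{lem:stage}, $\|g_k+\lambda(w_k-y_k)\|^2\le\lambda^2\|w_k-y_k\|^2+2e_k^2$. Expanding the square gives
\[
\langle g_k,w_k-y_k\rangle\le\big(e_k^2-\|g_k\|^2/2\big)/\lambda.
\]
By convexity of $F$,
\begin{align*}
\Lambda_k(F(w_k)-F^*)-\Lambda_{k-1}(F(w_{k-1})-F^*)&\le\langle g_k,\Lambda_{k-1}(w_k-w_{k-1})+\eta_k(w_k-w^*)\rangle\\
&=\Lambda_k\langle g_k,w_k-y_k\rangle+\eta_k\langle g_k,v_{k-1}-w^*\rangle.
\end{align*}
Since $z_k'$ is fresh,
\[
\E_{z_k'}\Big[\frac12\|v_k-w^*\|^2\Big]\le\frac12\|v_{k-1}-w^*\|^2-\eta_k\langle g_k,v_{k-1}-w^*\rangle+\frac{\Lambda_k}{2\lambda}(\|g_k\|^2+\sigma^2).
\]
Together, these inequalities show that stage $k$ increases the expectation of $\Lambda_k(F(w_k)-F^*)+\frac12\|v_k-w^*\|^2$ by at most $3\Lambda_k\bar\sigma^2/(2\lambda)$. Summing over $k$ and dividing by $\Lambda_K$,
\[
\E[F(w_K)-F^*]\le\frac{2\lambda R^2}{K^2}+\frac{3K\bar\sigma^2}{2\lambda}\le\frac{36\,\delta R^2}{N^2K^2}+\frac{7\bar\sigma R}{2\sqrt K}.\qedhere
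\]
\end{proof}

\section{A Lower Bound for All Learners}\label{sec:lower}
We first describe the construction informally. The risk is a chain of levels, and each node of a level carries one counter in $\{0,\ldots,m\}$ for each type of example. An example of type $j$ reveals a node only to someone who holds nodes of the previous level with a smaller $j$-th counter. A learner with $n$ examples has $nm$ units to spend, so it cannot reach level $nm+1$. Lowering a counter changes probabilities by a constant factor, which keeps the loss smooth. A counter is empty with probability about $2^{-m}$, which keeps the variance small.

Fix integers $n,m\ge1$ and $\theta\in(0,1/20]$. Let $J\ge16$ be the number of types, and let $\E_j$ denote the average over $j\in[J]$. Throughout this section, $o(1)$ refers to $J\to\infty$ with $n,m,\theta$ fixed. The lemmas are proved in Appendix~C.

\subsection{Counters}
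Let $\Omega=\{0,\ldots,m\}^J$. Let $\nu$ be the distribution on $\{0,\ldots,m\}$ with $\nu(a)\propto2^a$. We define Markov kernels on $\Omega$.
\begin{itemize}
\item $P$ resets each entry of $k$ to $0$, independently with probability $\tau=J^{-1/2}$.
\item $P_j$ does the same to the entries other than $j$, and replaces $k_j$ by $\max(k_j-1,0)$.
\end{itemize}
They act on functions by $Pu(k)=\sum_{k'}P(k,k')u(k')$. With $\varrho=J^{-1/4}$, set
\[
\pi=\sum_{i\ge0}\varrho(1-\varrho)^i\,\nu^{\otimes J}P^i,\qquad\omega_j(k)=\frac{1[k_j>0]}{1-\nu(0)}\le\frac32,\qquad\bar\omega=\E_j\omega_j.
\]
The distribution $\pi$ has full support. We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

\begin{lemma}\label{lem:kernel}
The following hold, uniformly over $u:\Omega\to\R$.
\begin{itemize}
\item[(a)] $\pi P\le2\pi$ and $\pi P_j\le8\pi$.
\item[(b)] $\E_j\|(P-P_j)u\|_\pi^2\le o(1)\|u\|_\pi^2$.
\item[(c)] $|\E_\pi[Pu]-\E_\pi[u]|\le o(1)\|u\|_\pi$, $\ \|\bar\omega-1\|_\pi=o(1)$, and $\E_j\|\omega_j-\bar\omega\|_\pi^2\le2^{-m}+o(1)$.
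\end{itemize}
\end{lemma}

\subsection{A Chain with a Nearly Convex Mean}
Let $g(u)=\theta g_0(u/\theta)$, where $g_0$ vanishes on $(-\infty,4]$ and $g_0''(u)=(1-|u-5|)_+$. Then $g$ is convex and $C^2$, with $0\le g\le|u|$, $0\le g'\le1$ and $0\le g''\le1/\theta$. Moreover,
\begin{align}\label{eqn:g}
g(u)=0\ \text{ for }u\le4\theta,\qquad g(u)\ge u-5\theta\ \text{ with equality for }u\ge6\theta.
\end{align}
Let $\chi:\R\to[0,1]$ be a fixed $C^\infty$ function that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
\[
h=nm+1,\qquad W=\lceil1/\theta\rceil,\qquad B=\frac2{\sqrt\theta},\qquad\beta=\frac{1+6\theta}{1-5\theta}\le2,\qquad\alpha=\frac{1-\theta}\beta\in[e^{-24\theta},1-\theta].
\]

The set of nodes is $V=[h]\times\Omega$. For $y=(y_1,\ldots,y_h)\in\R^V$ we use the Euclidean norm
\[
\|y\|^2=\sum_{t=1}^hc_t\|y_t\|_\pi^2,\qquad c_t=\alpha^t\ \ (t<h),\qquad c_h=\alpha^h/\theta.
\]
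Gradients and smoothness refer to this norm. The all-ones vector satisfies $\|\one\|^2\le2/\theta=B^2/2$.

Given $y$, define functions on $\Omega$ by $G_0=1+6\theta$, $G_t=\beta g(y_t)$, and for $t\in[h]$,
\begin{align*}
a_t&=PG_{t-1},&\phi_t&=\theta g(a_t-y_t),\\
\Delta_{j,t}&=(P-P_j)G_{t-1},&\phi_{j,t}&=\theta g\big(P_jG_{t-1}+\theta\tanh(\Delta_{j,t}/\theta)-y_t\big),\\
\Gamma_t&=\chi\Big(\frac{y_t}\theta\Big)\,\chi\Big(\sum_{t<t'\le\min(t+W,h)}\frac{a_{t'}^2}{\theta^2}\Big),&H_t&=\theta g\big(a_t-(1-\Gamma_t)y_t\big).
\end{align*}
The function of type $j$ is
\begin{align}\label{eqn:Phi}
\Phi_j(y)=\sum_{t=1}^h\alpha^t\,\E_\pi\big[\omega_j\phi_{j,t}-(\omega_j-\bar\omega)H_t\big],\qquad\text{and}\qquad\bar\Phi=\E_j\Phi_j.
\end{align}
Here $\phi_t$ is a convex link. Its substitute $\phi_{j,t}$ agrees with it to first order when $\Delta_{j,t}=0$, but is switched on by nodes with a smaller $j$-th counter. The term with $H_t$ has mean zero over $j$ and serves only to reduce the variance.

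\begin{lemma}\label{lem:chain}
The following hold, uniformly over $\|y\|\le4B$.
\begin{itemize}
\item[(a)] Each $\Phi_j$ is $C$-smooth on $\R^V$, and $|\Phi_j(0)|+\|\nabla\Phi_j(0)\|\le C$. Also $\nabla^2\bar\Phi(y)\succeq-o(1)I$.
\item[(b)] $\E_j\|\nabla\Phi_j(y)-\nabla\bar\Phi(y)\|^2+\E_j(\Phi_j(y)-\bar\Phi(y))^2\le C\theta^22^{-m}+o(1)$.
\item[(c)] $\bar\Phi\ge0$, $\bar\Phi(0)\le2\theta$, and
\[
\bar\Phi(y)+\tfrac{\theta^2}2\|y\|^2\ge\bar\Phi(\one)+\tfrac{\theta^2}2\|\one\|^2+\tfrac{\theta^2}2\|y-\one\|^2-o(1).
\]
\end{itemize}
\end{lemma}

\subsection{Hiding the Nodes}
For a tuple of types $A\in[J]^n$, define the set of nodes that should be out of its reach:
\[
D_A=\{(t,k)\in V:\ k_{A_1}+\cdots+k_{A_n}<t\}.
\]
Every $D_A$ contains all of level $h$.

A \emph{secret} is a family $s=(s_A)_{A\in[J]^n}$ with entries in $[M]$. It gives node $v$ the \emph{label} $\ell_v(s)=(s_A)_{A:\,v\in D_A}$. The parameter space has one coordinate $x_{v,\ell}$ for each node $v=(t,k)$ and each possible label $\ell$ of $v$. This coordinate has weight $c_t\pi(k)$ in $\|x\|^2$, so the space is isometric to some $\R^d$. The coordinates $(v,\ell_v(s))$ are \emph{true} for $s$, and the others are \emph{false}. We write $x^s\in\R^V$ for the restriction of $x$ to the true coordinates.

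Let $c_{\min}=\min_{t,k}c_t\pi(k)$ and $Q=\lceil64B^2J/(\theta^2c_{\min})\rceil$. Note that $Q$ does not depend on $M$. An example $z\sim\mathbb P_s$ consists of
\begin{itemize}
\item a uniformly random type $j$, and the entries $s_A$ for all tuples $A$ that do not contain $j$;
\item an independent, uniformly random map $\mathsf{hash}$ from the coordinates to $[Q]$;
\item the tags $\mathsf{tag}(v)=\mathsf{hash}(v,\ell_v(s))$ for $v\in V$.
\end{itemize}
Let $\Z$ be the finite set of all data of this format, with arbitrary tags. A coordinate $(v,\ell)$ is \emph{listed} in $z$ if $\mathsf{hash}(v,\ell)=\mathsf{tag}(v)$. Under $\mathbb P_s$, each false coordinate is listed with probability $1/Q$. A secret is \emph{consistent} with $z$ if it agrees with the entries shown in $z$ and all its true coordinates are listed.

The next lemma gives one smooth function that serves all consistent secrets at once.

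\begin{lemma}\label{lem:extend}
For each $z\in\Z$ of type $j$ there is a $C$-smooth function $\tilde f_z$, with $|\tilde f_z(0)|+\|\nabla\tilde f_z(0)\|\le C$, that has the following property. If $s$ is consistent with $z$, and $|x_{v,\ell}|\le\theta$ on all listed coordinates that are false for $s$, then $\tilde f_z(x)=\Phi_j(x^s)$.
\end{lemma}

For a sufficiently large absolute constant $C_0$, we define the loss
\begin{align}\label{eqn:loss}
f(x,z)=\chi\Big(\frac{\|x\|}{2B}\Big)\tilde f_z(x)+C_0(\|x\|-B)_+^2+\frac{\theta^2}2\|x\|^2.
\end{align}
It does not depend on $s$. Let $F_s$ be its risk under $\mathbb P_s$. Let $x^\circ_s$ equal $1$ on the true coordinates and $0$ on the false ones.

\begin{lemma}\label{lem:instance}
If $J$ is large enough in terms of $n,m,\theta$, then for all $M$ and $s$:
\begin{itemize}
\item[(a)] every $f(\cdot,z)$ is $C$-smooth, and $F_s$ is $\theta^2/2$-strongly convex;
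\item[(b)] $\E\|\nabla f(x,z)-\nabla F_s(x)\|^2\le C\theta^22^{-m}$ for all $x$;
\item[(c)] the minimizer $x^*_s$ satisfies $\|x_s^*-x_s^\circ\|\le\sqrt{c_h}/4$, $\|x_s^*\|\le B$ and $F_s(0)-F_s(x_s^*)\le4\theta$.
\end{itemize}
\end{lemma}

We can now show that the minimizer cannot be located.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds. Let $\delta,\sigma,R>0$, $0<\mu\le c\delta$, $n\ge1$, and
\[
m=\big\lceil\log_2\big(2+C\delta^{1/2}\mu^{3/2}R^2/\sigma^2\big)\big\rceil.
\]
There is a loss with every $f(\cdot,z)$ being $\delta/2$-smooth, and a finite family of distributions, each of which satisfies Assumption~\ref{ass:1} with $L=\delta/2$ and has a $\mu$-strongly convex risk with $F(0)-F^*\le2\mu R^2$. For every learner with $n$ examples, one of these distributions gives, with probability at least $1/2$,
\[
\|\widehat w-w^*\|^2\ge cR^2\exp\big(-Cnm\sqrt{\mu/\delta}\big).
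\]
\end{thm}

\begin{proof}
We first treat the loss (\ref{eqn:loss}), with $J$ fixed as in Lemma~\ref{lem:instance}. Draw $s$ uniformly, and let $A$ be the tuple of types of the $n$ examples. No example shows the entry $s_A$.

Condition on the types, the hash maps, the learner's randomness, and all entries of $s$ other than $s_A$. Then $s_A$ is still uniform on $[M]$. The only part of the input that is not fixed is the tags. Hence the output $\widehat x$ belongs to a fixed set of at most $Q^{n|V|}$ points.

Since $D_A$ contains level $h$, different values of $s_A$ give disjoint sets of true coordinates on that level. Every fixed $x$ with $\|x\|\le2B$ therefore satisfies $\E_{s_A}[c_h\|x^s_h\|_\pi^2]\le4B^2/M$. By Markov's inequality and a union bound,
\[
\Pr\Big(\|\widehat x\|\le2B\ \text{ and }\ \|\widehat x^s_h\|_\pi>\frac12\Big)\le\frac{16B^2Q^{n|V|}}{c_hM}.
\]
We choose $M$ so that this is at most $1/2$. Then the probability is at most $1/2$ for some fixed $s$ as well.

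Outside this event, $\|\widehat x-x_s^\circ\|\ge\min\{B,\sqrt{c_h}/2\}=\sqrt{c_h}/2$. Lemma~\ref{lem:instance}(c) then gives
\begin{align}\label{eqn:dist}
\|\widehat x-x^*_s\|^2\ge\frac{c_h}{16}=\frac{\alpha^hB^2}{64}\ge\frac{B^2}{64}e^{-24\theta(nm+1)}.
\end{align}

It remains to rescale. Let $C_1$ be the smoothness constant in Lemma~\ref{lem:instance}(a). Set $a=\delta/(2C_1)$ and $\theta=\sqrt{2\mu/a}$, which is at most $1/20$ when $\mu\le c\delta$. Set $r=R/B$, so that $r^2=R^2\theta/4$, and use the loss $ar^2f(w/r,z)$.

This loss is $\delta/2$-smooth. Its risk is $\mu$-strongly convex, with $\|w^*\|\le R$ and $F(0)-F^*\le4\theta ar^2=2\mu R^2$. The gradient variance is at most
\[
Ca^2r^2\theta^22^{-m}\le C\delta^{1/2}\mu^{3/2}R^22^{-m}\le\sigma^2.
\]
Multiplying (\ref{eqn:dist}) by $r^2$ completes the proof.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{thm}\label{thm:main}
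For all $n\ge2$, $L,\sigma,R>0$ and $0<\delta\le2L$, the rate (\ref{eqn:rate}) holds with absolute constants.
\end{thm}

\begin{remark}
Let $\delta=2L$ and $\sigma=LR/n^2$. Then $\mathcal E_n=\Theta(LR^2/(n\log n)^2)$. The guarantee of accelerated SGD is of order $LR^2/n^2$, and the two-point bound is of order $LR^2/n^{5/2}$.
\end{remark}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $w_0=0$, $K=\lfloor n/2\rfloor$ and $N=1+\lfloor\log(1+X)/9\rfloor$. Then $N\ge c\log(2+X)$ and $64^N\le64\sqrt{1+X}$, so the error is
\[
O\Big(\frac{\delta R^2}{n^2\log^2(2+X)}+\frac{\sigma R}{\sqrt n}\sqrt{1+X}\Big).
\]
If $X\le1$, the second term is $O(\sigma R/\sqrt n)$. If $X>1$, it is $O(\delta R^2n^{-2}X^{-1/2})$ and is absorbed by the first. When $LR^2\le\sigma R/\sqrt n$ we output $0$ instead, which has error at most $LR^2/2$.

For the lower bound, Lemma~\ref{lem:gauss} with $\mu=\min\{L,\sigma/(R\sqrt n)\}$ gives the first term of (\ref{eqn:rate}). For the second term, apply Theorem~\ref{thm:lower} with
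\[
\mu=\frac{c'\delta}{n^2\log^2(2+X)}
\]
for a small absolute constant $c'$. Then $\delta^{1/2}\mu^{3/2}R^2/\sigma^2=O(X^2)$. Hence $m=O(\log(2+X))$ and $nm\sqrt{\mu/\delta}=O(1)$. By strong convexity, the expected excess risk is at least $c\mu R^2$.
\end{proof}

\begin{remark}
The same instance gives $\E\|\nabla F(\widehat w)\|\ge c\mu R$. With $L$-smooth losses, reaching $\E\|\nabla F(\widehat w)\|\le\epsilon$ therefore takes $\Omega\big(\sqrt{LR/\epsilon}/\log(2+LR/\sigma)\big)$ examples. So the polylogarithmic dependence on $L$ in \citet{foster} is lost if convexity of the losses is replaced by smoothness.
\end{remark}

\section{{\reuse} under the PL Condition}\label{sec:pl}
We now replace Assumption~\ref{ass:1}(v) by $F(0)-F^*\le\epsilon_0$ and the PL condition $2\mu(F(w)-F^*)\le\|\nabla F(w)\|^2$. The PL condition holds for $\mu$-strongly convex risks. It implies $F(w)-F^*\ge\frac\mu2\mathrm{dist}^2(w,\arg\min F)$~\citep{karimi}. For a target $\epsilon\le\epsilon_0/2$, write
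\[
\kappa=\frac\delta\mu,\qquad S=\frac{\sigma^2}{\mu\epsilon},\qquad\zeta=\frac{\log(\epsilon_0/\epsilon)}{\log(2+\sqrt\kappa/S)}.
\]

\begin{thm}\label{thm:pl}
In this setting, restarted {\reuse} achieves $\E[F(\widehat w)-F^*]\le\epsilon$ with
\[
O\big(S+\sqrt\kappa\log(1+\zeta)+\log(\epsilon_0/\epsilon)\big)
\]
examples. If $\mu\le c\delta$ and $\epsilon\le c\epsilon_0$, every learner needs $\Omega\big(S+\sqrt\kappa\min\{1,\zeta\}\big)$ examples, even for $\mu$-strongly convex risks.
\end{thm}

\begin{remark}
The bounds match when $\zeta=O(1)$ and $\log(2+\sqrt\kappa/S)=O(\sqrt\kappa)$. For large $\zeta$ we do not know whether the factor $\log(1+\zeta)$ is necessary.
\end{remark}

\begin{proof}
Let $I=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, $\epsilon_i=\epsilon_0/2^i$ and $S_i=\sigma^2/(\mu\epsilon_i)$. Suppose round $i\le I$ starts at a point with expected error at most $\epsilon_{i-1}$. Theorem~\ref{thm:upper} applies with $R^2=4\epsilon_i/\mu$ and bounds the new error by
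\[
\epsilon_i\Big(\frac{144\kappa}{N^2K^2}+42\cdot64^N\sqrt{S_i/K}\Big).
\]
Take $N=1+\lfloor\log(1+\sqrt\kappa/S_i)/17\rfloor$, so that $64^{2N}\le64^2(1+\sqrt\kappa/S_i)^{1/2}$. The error is then at most $\epsilon_i$ for some
\[
K=O\Big(1+\frac{\sqrt\kappa}N+64^{2N}S_i\Big)=O\Big(1+S_i+\frac{\sqrt\kappa}{\log(2+\sqrt\kappa/S_i)}\Big).
\]
Since $S_{I-r}\le2^{1-r}S$, the total number of examples is
\[
O\Big(I+S+\sum_{r=0}^{I-1}\frac{\sqrt\kappa}{\log(2+2^r\sqrt\kappa/S)}\Big).
\]
If $S\le\sqrt\kappa$, the $r$-th denominator is at least $c\,(r+\log(2+\sqrt\kappa/S))$, so the sum is $O(\sqrt\kappa\log(1+\zeta))$. If $S>\sqrt\kappa$, the terms with $2^r\sqrt\kappa<S$ add up to $O(S)$. The other terms add up to $O(\sqrt\kappa\log(1+I))$, and here $I=O(\zeta)$.

For the lower bound, Lemma~\ref{lem:gauss} with $R^2=15\epsilon/\mu$ shows that $n>S/15$. Next apply Theorem~\ref{thm:lower} with $R^2=\epsilon_0/(2\mu)$. It gives an expected error of at least $c\epsilon_0\exp(-Cnm/\sqrt\kappa)$, where $m=O\big(\log(\epsilon_0/\epsilon)+\log(2+\sqrt\kappa/S)\big)$. Hence $n=\Omega(\sqrt\kappa\,\zeta/(1+\zeta))$ when $\epsilon/\epsilon_0$ is small enough.
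\end{proof}

\section{Conclusion}
We have determined the dimension-free minimax testing error for smooth losses with a convex risk. A stagewise method can extract a logarithmic number of accelerated steps from each example, and no learner can extract more. Two questions remain open: the smallest dimension in which the lower bound holds, and the exact rate under the PL condition.

\appendix

\section*{A. Proof of Lemma~\ref{lem:insert}}
The function $\underline U=\max_i\underline\psi_i+\frac H2\|\cdot\|^2$ is convex. The function $\overline U=\min_i\overline\psi_i+\frac H2\|\cdot\|^2$ satisfies
\[
\overline U(x+v)+\overline U(x-v)-2\overline U(x)\le2H\|v\|^2.
\]
Let $U$ be the convex envelope of $\overline U$, so that $\underline U\le U\le\overline U$. For any convex combination $x=\sum_i\lambda_ix_i$,
\[
U(x+v)+U(x-v)\le\sum_i\lambda_i\big(\overline U(x_i+v)+\overline U(x_i-v)\big)\le2\sum_i\lambda_i\overline U(x_i)+2H\|v\|^2.
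\]
Taking the infimum shows that the second differences of $U$ lie in $[0,2H\|v\|^2]$. Thus $U-\frac H2\|\cdot\|^2$ is continuous with second differences in $[-H\|v\|^2,H\|v\|^2]$. It is therefore $H$-smooth, and it lies between the two given functions.\qed

\section*{B. Proof of Lemma~\ref{lem:stage}}
Let $\varphi=F+\frac\lambda2\|\cdot-y\|^2$, with minimizer $p^*$, and let $\xi=\nabla f(\cdot,z)-\nabla F$. Let $\psi(u)=\min_w\{\varphi(w)+\delta\|w-u\|^2\}$, and let $\J(u)$ attain this minimum. The Moreau envelope $\psi$ is convex and $2\delta$-smooth, it is minimized at $p^*$, and
\[
\nabla\psi(u)=2\delta(u-\J(u))=\nabla\varphi(\J(u)).
\]
Run Algorithm~\ref{alg:stage} with $\J$ in place of $\J_z$, and call the resulting points $\bar p_i,\bar u_i,\bar w$. They do not depend on $z$. This run is the iteration of Lemma~\ref{lem:ogm} on $\psi$, so
\begin{align}\label{eqn:ideal}
\|\nabla\varphi(\bar w)\|\le\frac{6\delta}{N^2}\|y-p^*\|\le\frac\lambda3\|y-p^*\|.
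\end{align}

The objective that defines $\J_z(u)$ is $\delta$-strongly convex. Its gradient at $\J(\bar u)$ is $\xi(\J(\bar u))+2\delta(\bar u-u)$. Hence
\begin{align}\label{eqn:pert}
\|\J_z(u)-\J(\bar u)\|\le2\|u-\bar u\|+\|\xi(\J(\bar u))\|/\delta.
\end{align}
Let $d_i=\max\{\|u_i-\bar u_i\|,\|p_i-\bar p_i\|\}$. Then $d_0=0$, and since $\beta_i,\gamma_i\in[0,1]$,
\[
d_{i+1}\le3\|p_{i+1}-\bar p_{i+1}\|+2d_i\le8d_i+3\|\xi(\bar p_{i+1})\|/\delta.
\]
By (iii) and Minkowski's inequality, $\delta\,(\E[d_{2N}^2])^{1/2}\le\frac37(64^N-1)\sigma$.

We have $\nabla\varphi(w)=2\delta(u_{2N}-w)-\xi(w)$ and $\nabla\varphi(\bar w)=2\delta(\bar u_{2N}-\bar w)$. By (ii) and (\ref{eqn:pert}),
\[
\|\nabla\varphi(w)-\nabla\varphi(\bar w)\|\le2\delta d_{2N}+3\delta\|w-\bar w\|+\|\xi(\bar w)\|\le8\delta d_{2N}+4\|\xi(\bar w)\|=:e_0,
\]
and $(\E[e_0^2])^{1/2}\le4\cdot64^N\sigma$. Strong convexity of $\varphi$ gives $\|y-p^*\|\le\|w-y\|+\|\nabla\varphi(w)\|/\lambda$. Combining these with (\ref{eqn:ideal}),
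\[
\|\nabla\varphi(w)\|\le\frac\lambda3\|w-y\|+\frac13\|\nabla\varphi(w)\|+e_0.
\]
This is the claim with $e=3e_0/2$.\qed

\section*{C. Proofs of Section~\ref{sec:lower}}

\subsection*{C1. Proof of Lemma~\ref{lem:kernel}}
Let $p$ and $p'$ be the reset kernel and the decrement kernel on one entry. Put $\nu_i=\nu p^i$, so that $\nu^{\otimes J}P^i=\nu_i^{\otimes J}$.

(a) The definition of $\pi$ gives $\pi P\le\pi/(1-\varrho)\le2\pi$. Each $\nu_i$ is a mixture of $\nu$ and the point mass at $0$, and $\nu p'\le3\nu$. Also $\nu_{i+1}\ge(1-\tau)\nu_i\ge\frac34\nu_i$. Hence $\nu_ip'\le3\nu_i\le4\nu_{i+1}$, and so $\pi P_j\le4\pi P\le8\pi$.

(b) Fix $i$, and view $p,p'$ as operators from $L^2(\nu_{i+1})$ to $L^2(\nu_i)$. By Jensen's inequality their norms are at most $1$ and $2$. Their difference annihilates constants. Thus $(p-p')^*(p-p')\preceq9\Pi$, where $\Pi$ is the projection onto functions of mean zero.

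The operator $p$ preserves constants and means. If $u$ has mean zero, then
\[
\|pu\|^2_{\nu_i}=(1-\tau)^2\,\mathrm{Var}_{\nu_i}(u)\le(1-\tau)\|u\|^2_{\nu_{i+1}}.
\]
So $p^*p$ has an orthonormal eigenbasis that consists of the constant $1$ and of mean-zero functions with eigenvalues at most $1-\tau$.

The operator $(P-P_j)^*(P-P_j)$ is dominated by the tensor product with $9\Pi$ in position $j$ and $p^*p$ elsewhere. The sum of these products over $j$ is diagonal in the product eigenbasis. On a basis function with $r$ nonconstant factors, its eigenvalue is at most $9r(1-\tau)^{r-1}\le9/\tau$. Therefore
\[
\sum_j\|(P-P_j)u\|^2_{\nu_i^{\otimes J}}\le\frac9\tau\|u\|^2_{\nu_{i+1}^{\otimes J}}.
\]
Averaging over $i$ and using (a) gives $\E_j\|(P-P_j)u\|_\pi^2\le18J^{-1/2}\|u\|_\pi^2$.

(c) The density of $\pi P$ with respect to $\pi$ has mean $1$ and is at most $1/(1-\varrho)$. Its variance is thus at most $\varrho/(1-\varrho)$, which proves the first claim.

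In the process that defines $\pi$, a given entry is ever reset with probability at most $\tau/\varrho=o(1)$. So the law of any two distinct entries tends to $\nu\otimes\nu$. It follows that $\E_\pi[(\omega_j-1)(\omega_{j'}-1)]=o(1)$ for $j\ne j'$, and
\[
\|\omega_j-1\|_\pi^2=\frac{\nu(0)}{1-\nu(0)}+o(1)\le2^{-m}+o(1).
\]
Hence $\|\bar\omega-1\|_\pi=o(1)$. Finally, $\E_j(\omega_j-\bar\omega)^2\le\E_j(\omega_j-1)^2$ pointwise.\qed

\subsection*{C2. Proof of Lemma~\ref{lem:chain}}
Fix a direction $v\in\R^V$ and set $v_0=0$. Dots denote derivatives along $v$. We have $|\dot G_t|\le2|v_t|$ and $0\le\theta\ddot G_t\le2v_t^2$. Put
\[
U_{j,t}^2=v_t^2+P(v_{t-1}^2)+P_j(v_{t-1}^2).
\]
By Lemma~\ref{lem:kernel}(a), $\sum_t\alpha^t\E_\pi[U_{j,t}^2]\le11\|v\|^2$.

\paragraph{The links.} Abbreviate $G=G_{t-1}$, $\Delta=\Delta_{j,t}$ and $q=1-\tanh^2(\Delta/\theta)\in[0,1]$. Write $\phi_{j,t}=\theta g(r)$ and $\phi_t=\theta g(r^\circ)$, where $r$ and $r^\circ$ are the arguments in their definitions. Then
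\[
\dot r=(1-q)P_j\dot G+qP\dot G-v_t,\qquad\ddot r=(1-q)P_j\ddot G+qP\ddot G+\tanh''(\Delta/\theta)\,\dot\Delta^2/\theta.
\]
In $\ddot\phi_{j,t}=\theta g''(r)\dot r^2+\theta g'(r)\ddot r$, only the term with $\tanh''$ can be negative, and $|\tanh''|\le1$. With the same computation for $\phi_t$, we get
\begin{align}\label{eqn:hess}
-\dot\Delta^2\le\ddot\phi_{j,t},\qquad|\ddot\phi_{j,t}|+|\ddot\phi_t|\le CU_{j,t}^2.
\end{align}
Moreover $|r-r^\circ|\le|\Delta|$, $\dot r-\dot r^\circ=-(1-q)\dot\Delta$ and $\theta(1-q)\le|\Delta|$. Hence
\begin{align}\label{eqn:close}
|\phi_{j,t}-\phi_t|\le\theta|\Delta|,\qquad|\dot\phi_{j,t}-\dot\phi_t|\le|\Delta|\,(|\dot r^\circ|+|\dot\Delta|)\le C|\Delta|\,U_{j,t}.
\end{align}

\paragraph{The correction.} Let $b_t=\phi_t-H_t$ and $b=\sum_t\alpha^tb_t$. Below, indices $t'$ are restricted to $t'\le h$. Call level $t$ \emph{active} at $(y,k)$ if
\[
|y_t(k)|\le2\theta,\qquad a_t(k)\ge2\theta,\qquad\sum_{t<t'\le t+W}a_{t'}(k)^2\le2\theta^2.
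\]
If $t$ is not active, then $b_t(k)$ vanishes in a neighborhood of $y$. Indeed, at each nearby point either $\Gamma_t(k)=0$, or both arguments of $g$ are below $4\theta$.

The last two conditions force active levels to be more than $W$ apart. Since $\alpha^W\le1/e$, this gives $\sum_{t\text{ active}}\alpha^t\le2$.

We can write $b_t=\theta^2\mathsf b\big(a_t/\theta,\,y_t/\theta,\,(a_{t'}/\theta)_{t<t'\le t+W}\big)$, where
\[
\mathsf b(a,u,\xi)=g_0(a-u)-g_0\big(a-u+u\chi(u)\chi(\|\xi\|_2^2)\big).
\]
The value, gradient norm and Hessian norm of $\mathsf b$ are bounded by an absolute constant, whatever the length of $\xi$. Also $\dot a_t^2\le4P(v_{t-1}^2)$ and $\theta|\ddot a_t|\le2P(v_{t-1}^2)$. By the chain rule,
\[
|b_t|\le2\theta^2,\qquad|\dot b_t|\le C\theta N_t,\qquad|\ddot b_t|\le CN_t^2,\qquad\text{where }N_t^2=v_t^2+\sum_{t\le t'\le t+W}P(v_{t'-1}^2).
\]
The intervals $[t,t+W]$ of the active levels are disjoint, and $\alpha^{-W}\le C$. So $\E_\pi[\sum_{t\text{ active}}\alpha^tN_t^2]\le C\|v\|^2$. Using the Cauchy--Schwarz inequality for $\dot b$, we obtain
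\begin{align}\label{eqn:b}
|b|\le4\theta^2,\qquad\|\dot b\|_\pi\le C\theta\|v\|,\qquad\E_\pi|\ddot b|\le C\|v\|^2.
\end{align}

\paragraph{Proof of (a).} Since $H_t=\phi_t-b_t$, (\ref{eqn:hess}) and (\ref{eqn:b}) give $|\ddot\Phi_j|\le C\|v\|^2$ everywhere. Near $y=0$ only level $1$ contributes to (\ref{eqn:Phi}). There $\phi_{j,1}=\theta(1+\theta-y_1)$ and $H_1=\theta(1+\theta)$, which gives the bounds at $0$. The terms with $H_t$ cancel in $\bar\Phi$. By (\ref{eqn:hess}) and Lemma~\ref{lem:kernel}(b), the second derivative of $\bar\Phi$ along $v$ is at least
\[
-\frac32\sum_t\alpha^t\,\E_j\|(P-P_j)\dot G_{t-1}\|_\pi^2\ge-o(1)\|v\|^2.
\]

\paragraph{Proof of (b).} Let $\Psi=\sum_t\alpha^t\E_\pi[\bar\omega\phi_t]$, which does not depend on $j$. Then
\begin{align}\label{eqn:split}
\Phi_j-\Psi=\sum_t\alpha^t\E_\pi[\omega_j(\phi_{j,t}-\phi_t)]+\E_\pi[(\omega_j-\bar\omega)b].
\end{align}
We have $\Delta_{j,1}=0$ and $|G_t|\le2|y_t|$ for $t\ge1$. Lemma~\ref{lem:kernel}(b) thus gives $\E_j\sum_t\alpha^t\|\Delta_{j,t}\|_\pi^2=o(1)$ for $\|y\|\le4B$.

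By (\ref{eqn:close}), the value and the gradient norm of the first term of (\ref{eqn:split}) are at most $C(\sum_t\alpha^t\|\Delta_{j,t}\|_\pi^2)^{1/2}$. By (\ref{eqn:b}), those of the second term are at most $C\theta\|\omega_j-\bar\omega\|_\pi$. Now Lemma~\ref{lem:kernel}(c) proves (b) with $\Psi$ in place of $\bar\Phi$. Centering at the mean $\bar\Phi$ can only decrease the left side.

\paragraph{Proof of (c).} We have $\bar\Phi=\sum_t\alpha^t\E_j\E_\pi[\omega_j\phi_{j,t}]\ge0$ and $\bar\Phi(0)\le\frac32\theta(1+\theta)\le2\theta$. Averaging (\ref{eqn:split}) over $j$ shows that $\bar\Phi=\Psi+o(1)$ on the ball.

At $y=\one$ we have $G_t=1+6\theta$ and $a_t-y_t=6\theta$. So every use of $g$ in $\Psi$ attains equality in (\ref{eqn:g}). With $v=y-\one$, Lemma~\ref{lem:kernel}(a),(c) and $\alpha\beta=1-\theta$ give
\begin{align*}
\Psi(y)-\Psi(\one)&\ge\theta\sum_t\alpha^t\E_\pi[\bar\omega(\beta Pv_{t-1}-v_t)]\\
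&\ge\theta\sum_t\alpha^t\big(\beta\E_\pi[v_{t-1}]-\E_\pi[v_t]\big)-o(1)=-\theta^2\langle\one,v\rangle-o(1).
\end{align*}
Adding $\frac{\theta^2}2(\|y\|^2-\|\one\|^2)=\theta^2\langle\one,v\rangle+\frac{\theta^2}2\|v\|^2$ completes the proof.\qed

\subsection*{C3. Proof of Lemma~\ref{lem:extend}}
\paragraph{Flatness.} Let $D$ be a union of sets $D_A$ over tuples $A$ that contain $j$. Fix the entries of $y$ outside $D$. We claim that $\Phi_j$ is constant on the box where $|y_v|\le\theta$ for all $v\in D$.

On this box, $G_t(k)=0$ for $(t,k)\in D$. Hence all $G_t$, $a_t$ and $\Delta_{j,t}$ are constant, and so is the summand of (\ref{eqn:Phi}) at every node outside $D$.

Now let $(t,k)\in D_A\subseteq D$. The kernel $P$ never raises an entry. So for $t'>t$, the value $a_{t'}(k)$ averages $G_{t'-1}$ over nodes of $D_A$ and equals $0$. Thus $\Gamma_t(k)=1$, and $H_t(k)=\theta g(a_t(k))$ is constant.

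If $k_j=0$, then $\omega_j(k)=0$. If $k_j>0$, then $t\ge2$, and $P_j$ lowers $k_{A_1}+\cdots+k_{A_n}$ by at least one. So $P_jG_{t-1}(k)=0$. The argument of $g$ in $\phi_{j,t}(k)$ is then at most $2\theta$, and $\phi_{j,t}(k)=0$. This proves the claim.

\paragraph{Insertion.} If no secret is consistent with $z$, take $\tilde f_z=0$. Otherwise, for each consistent $s$, let $e_s(x)$ be the squared distance from $x$ to the convex set
\[
\{x:\ |x_{v,\ell}|\le\theta\text{ on all listed coordinates that are false for }s\}.
\]
The function $e_s$ is $2$-smooth.

Let $s,s'$ be consistent. Their labels differ exactly on $D=\bigcup_{A:\,s_A\ne s'_A}D_A$, and every tuple in this union contains $j$. Given $x$, let $y$ and $y'$ be $x^s$ and $x^{s'}$ with their entries in $D$ clipped to $[-\theta,\theta]$. They agree outside $D$. By flatness, $\Phi_j(y)=\Phi_j(y')$, and the partial derivatives of $\Phi_j$ indexed by $D$ vanish at both points.

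For $v\in D$, the coordinate $(v,\ell_v(s))$ is listed and is false for $s'$. Hence $\|x^s-y\|^2\le e_{s'}(x)$, and likewise $\|x^{s'}-y'\|^2\le e_s(x)$. If $C'$ is the smoothness constant of $\Phi_j$, it follows that
\[
\Phi_j(x^s)-C'e_s(x)\le\Phi_j(x^{s'})+C'e_{s'}(x)\qquad\text{for all }x.
\]
Both sides are $3C'$-smooth. Lemma~\ref{lem:insert} gives a $3C'$-smooth $\tilde f_z$ with $|\tilde f_z(x)-\Phi_j(x^s)|\le C'e_s(x)$ for every consistent $s$. This is the required property. It applies in a neighborhood of $0$, so the bounds at $0$ follow from Lemma~\ref{lem:chain}(a).\qed

\subsection*{C4. Proof of Lemma~\ref{lem:instance}}
Fix $s$ and a point $x$ with $\|x\|\le4B$. At most $64B^2/(\theta^2c_{\min})$ coordinates of $x$ exceed $\theta/2$ in absolute value. With probability at least $1-1/J$, none of these is both false and listed. On that event, Lemma~\ref{lem:extend} shows that the function
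\[
\varepsilon_z(x')=\tilde f_z(x')-\Phi_j((x')^s)
\]
vanishes at every $x'$ whose coordinates are within $\theta/2$ of those of $x$.

In all cases $\varepsilon_z$ is $C$-smooth, with $|\varepsilon_z(x)|\le CB^2$ and $\|\nabla\varepsilon_z(x)\|\le CB$. Therefore, uniformly in $x$, $M$ and $s$,
\begin{align}\label{eqn:rare}
\E[\varepsilon_z]\text{ is $o(1)$-smooth near }x,\qquad\E\big[\varepsilon_z(x)^2+\|\nabla\varepsilon_z(x)\|^2\big]=o(1).
\end{align}

(a) On the ball of radius $4B$ we have $|\tilde f_z|\le CB^2$ and $\|\nabla\tilde f_z\|\le CB$. The cutoff in (\ref{eqn:loss}) has gradient $O(1/B)$ and Hessian $O(1/B^2)$. So the first term of (\ref{eqn:loss}) is $C_2$-smooth for an absolute constant $C_2$. Take $C_0=2C_2$. Then $f(\cdot,z)$ is $C$-smooth.

On $\{\|x\|>3B/2\}$, the second term of (\ref{eqn:loss}) has Hessian at least $2C_0(1-B/\|x\|)\ge C_2$, which compensates the first term. On $\{\|x\|<2B\}$, the cutoff equals $1$ and the second term is convex. There the mean of the first term has curvature at least $-o(1)$, by Lemma~\ref{lem:chain}(a) and (\ref{eqn:rare}). Thus for large $J$ the function $F_s-\frac{\theta^2}4\|\cdot\|^2$ is convex near every point, and hence convex.

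(b) The variance is zero for $\|x\|\ge4B$. For $\|x\|<4B$, the product rule bounds it by $C$ times the sum of the variances of $\tilde f_z(x)$ and $\nabla\tilde f_z(x)$. By Lemma~\ref{lem:chain}(b) and (\ref{eqn:rare}), this is at most $C\theta^22^{-m}+o(1)$. The last term is absorbed for large $J$.

(c) For $\|x\|\le B$, (\ref{eqn:rare}) gives $F_s(x)=\bar\Phi(x^s)+\frac{\theta^2}2\|x\|^2+o(1)$. The false coordinates contribute equally to $\|x\|^2$ and to $\|x-x_s^\circ\|^2$. By Lemma~\ref{lem:chain}(c),
\[
F_s(x)\ge F_s(x^\circ_s)+\frac{\theta^2}2\|x-x_s^\circ\|^2-o(1).
\]
The sphere of radius $\sqrt{c_h}/4\le B/8$ around $x_s^\circ$ lies in the ball of radius $B$. For large $J$, the function $F_s$ exceeds $F_s(x_s^\circ)$ on this sphere. By convexity, $x^*_s$ lies inside it. Finally, $F_s(0)=\bar\Phi(0)\le2\theta$ and $F_s(x_s^*)\ge-o(1)$, so $F_s(0)-F_s(x_s^*)\le4\theta$ for large $J$.\qed

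\end{document}
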